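# ON THE LIMITS OF SCALING FOR STABLE UNIQUENESS IN LINEAR SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying the constraints of a linear semi-infinite optimization (LSIO) problem by positive numbers does not change its solutions, but it can create or destroy the stability of their (strong) uniqueness. Goberna, Todorov and Vera de Serio obtained sufficient conditions for this stability by testing a scaled problem. We study the strongest necessary condition that is invariant under scaling, namely that some scaling of the problem be stable. For two variables we characterize it explicitly. For three or more variables and any infinite index set, we prove that it does not define a Borel set, even among problems obtained by adding redundant constraints to one fixed linear program. For countably many constraints it is equivalent to a transfinite chain of conditions, which is strict at every countable ordinal from three variables on. We also construct a computable problem which has stable scalings, none of them bounded by a computable function.

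**Key words.** Linear semi-infinite optimization, stable strong uniqueness, extended Nürnberger condition, scaling, analytic sets.

**Mathematics Subject Classification.** 90C34, 90C31, 90C05, 03E15.

## 1 Introduction

We consider linear semi-infinite optimization (LSIO) problems

$$\pi:\quad \text{Inf } c'x \quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T,$$

where $x\in\mathbb R^n$ and $T$ is a nonempty set. The triples $\pi=(a,b,c)$ form a space $\Pi$, endowed with the topology of uniform convergence. The problems with a unique, respectively strongly unique, optimal solution form the sets $\Pi_U$ and $\Pi_{SU}$. Throughout the paper, $P$ stands for either of them.

A *scaling* of $\pi$ is a problem $\lambda\pi$ obtained by multiplying each constraint by a number $\lambda_t>0$. The set $P$ is invariant under scalings, but its interior is not. Our subject is the set

$$\mathcal S(P):=\{\pi\in\Pi:\ \lambda\pi\in\operatorname{int}P\text{ for some }\lambda\in(0,\infty)^T\}.$$

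Nürnberger (1985, [12]) characterized stable strong uniqueness for continuous problems. Strauss (1993, [14]) studied right-hand side (RHS) perturbations, and Cánovas et al. (2007, [2]) related Nürnberger's condition to Lipschitz stability. Helbig and Todorov (1998, [9]) covered the problems with bounded gradients $a_t$ by means of an extended Nürnberger condition (ENC), and boundedness was weakened to a local assumption by Goberna et al. (2011, [5]). Optimality conditions are now available for arbitrary data (see, e.g., [4]), but they do not address stability.

The closest work is that of Goberna, Todorov and Vera de Serio (2012, [8]). They deal with unbounded gradients by checking ENC on a scaling of $\pi$, such as its normalization, and they show by example that this test is sufficient but not necessary. Their Theorem 6.2, combined with [6, Example 1], also shows that for infinite $T$ every problem in $\Pi_{SU}$ with bounded feasible set has some reformulation in $\operatorname{int}\Pi_{SU}$.

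How much can be learned about stability from the normalized problem? On the sufficient side, it is easy to see that the normalization test of [8] is the best possible (Proposition 3.2). On the necessary side, the best possible condition is $\pi\in\mathcal S(P)$, because $\mathcal S(P)$ is the smallest scaling-invariant set containing $\operatorname{int}P$.

Our main result is that *$\mathcal S(P)$ is not a Borel set if $n\ge3$ and $T$ is infinite*. So no criterion built from continuous functions of the data by countably many limits and logical operations can describe it. The problems used in the proof share their gradients, their cost vector, their feasible set $\mathbb R^n_+$, and their active and implicit active constraints at the solution. This lower bound concerns the existence of a stable scaling, not the stability of one given representation.

Two ideas are borrowed from general topology. The first is the agreement of the finite and box topologies in countable dimension (see Kakutani and Klee [10]). The second is the space of Arhangel'skiĭ and Franklin [1], whose sequential closure needs $\omega_1$ iterations and whose topology is complete analytic (see Todorčević and Uzcátegui [15]). We realize its combinatorial structure with redundant linear constraints in $\mathbb R^3$.

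Section 2 collects the tools. Section 3 deals with sufficient conditions and with absolute stability. Section 4 characterizes $\mathcal S(P)$ for countable $T$ through a transfinite chain of conditions. Section 5 shows, for arbitrary $T$, that two steps suffice if $n\le2$, and gives an explicit criterion. Section 6 contains the lower bounds.

## 2 Preliminaries

We write $\|\cdot\|$ for the Chebyshev norm, $\|\cdot\|_1$ for its dual norm, $e_1,\dots,e_n$ for the canonical basis, and $\mathbb N=\{1,2,\dots\}$. The (possibly infinite) distance in $\Pi$ is

$$d(\pi_1,\pi)=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|(a^1_t,b^1_t)-(a_t,b_t)\|\Big\}.$$

The feasible and optimal sets of $\pi$ are $F$ and $F^*$. Objects associated with $\pi_1$ carry the index 1.

The *slack* of the constraint $t$ is $s_t(x):=a_t'x-b_t$. A point is a *Slater element* if all its slacks are positive, and a *strong Slater element* if their infimum is positive. As in [8], we consider the sets

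- $\Pi_{SS}$, of the problems with a strong Slater element;
- $\Pi_{UB}$, of those with $\sup_t\|a_t\|<\infty$;
- $\Pi_{PLB}$, of those with $\inf_t\|a_t\|>0$;
- $\Pi_{AS}$, of the *absolutely stable* ones, whose feasible set is nonempty and constant on a neighborhood.

Raising all the $b_t$ by a small constant shows that $\operatorname{int}P\subset\Pi_{SS}$.

For a convex set $X$ and $x\in X$, let $N(X;x)$ be the cone of the vectors $u$ such that $x$ minimizes $u'y$ over $y\in X$. It is pointed if $X$ has interior points. A solution $\bar x$ is *strongly unique* if there is $\kappa>0$ with $c'(x-\bar x)\ge\kappa\|x-\bar x\|$ for all $x\in F$. Equivalently, $c\in\operatorname{int}N(F;\bar x)$ ([7, Theorem 10.5]).

Let $D:=\{(a_t,b_t):t\in T\}$. The set of *implicit active constraints* at $x\in F$ is $A(x):=\{u:(u,u'x)\in\operatorname{cl}D\}$. If $\pi\in\Pi_{UB}\cap\Pi_{SS}$, then $\dim F=n$ and

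$$N(F;x)=\operatorname{cone}A(x)\quad\text{for all }x\in F,\tag{1}$$

where cone denotes the convex conical hull. Indeed, near $x$ the set $F$ is described by the compact family $\{(u,\beta)\in\operatorname{cl}D:u'x-\beta\le1\}$. This system has a Slater element, so the classical KKT theorem applies.

The problem $\pi$ satisfies *ENC* if there is $\bar x\in F$ such that $c\in\operatorname{cone}A(\bar x)$, and $c\in\operatorname{int}\operatorname{cone}\{u_1,\dots,u_n\}$ whenever $u_1,\dots,u_n\in A(\bar x)$ and $c\in\operatorname{cone}\{u_1,\dots,u_n\}$.

**Theorem 2.1** ([9, Theorem 4.1]) *For $\pi\in\Pi_{UB}\cap\Pi_{SS}$, the conditions $\pi\in\operatorname{int}\Pi_{SU}$, $\pi\in\operatorname{int}\Pi_U$ and ENC are equivalent.*

**Theorem 2.2** ([8, Theorem 4.1]) *If $\pi\in\Pi_{SS}$, the affine hull of the feasible set is constant near $\pi$.*

The next lemma is a variant of known results (see [3]). Given a closed ball $Q\subset\mathbb R^n$, let $M_Q(\pi)$ be the set of minimizers of $c'x$ on $F\cap Q$.

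**Lemma 2.3** *(i) Let $\hat x\in Q$. On the set of problems having $\hat x$ as a strong Slater element, $M_Q$ has nonempty values and closed graph. Moreover, $M_Q(\pi)=F^*$ whenever $M_Q(\pi)\subset\operatorname{int}Q$.*

*(ii) Let $\pi\in\Pi_{SS}$ with $F^*=\{\bar x\}$. On some neighborhood of $\pi$, the optimal set mapping has closed graph and nonempty values contained in $\{x:\|x-\bar x\|<1\}$.*

**Proof.** (i) The values are nonempty by compactness. Let $\pi_r\to\pi$ and $x^r\to x$, with $x^r\in M_Q(\pi_r)$. Clearly $x\in F\cap Q$. Given $y\in F\cap Q$ and $0<\theta<1$, the point $y_\theta=(1-\theta)y+\theta\hat x$ is a strong Slater element of $\pi$, so it is feasible for $\pi_r$ when $r$ is large. Hence $c'x\le c'y_\theta$, and we let $\theta\to0$. The last assertion follows from convexity.

(ii) By convexity, the ball $Q$ with center $\bar x$ and radius 1 contains a strong Slater element of $\pi$, which remains so for nearby problems. Since $M_Q(\pi)=\{\bar x\}$, part (i) and compactness give $M_Q(\pi_1)\subset\operatorname{int}Q$, and so $M_Q(\pi_1)=F_1^*$, for $\pi_1$ near $\pi$. $\square$

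Finally, we recall some descriptive set theory. A subset of a Polish space is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic. An analytic set is *complete* if every analytic subset of $\mathbb N^{\mathbb N}$ is a continuous preimage of it. Such a set is not Borel.

Let $\Sigma$ be the set of finite sequences of positive integers, including the empty one. We write $\sigma|j$ for the initial segment of length $j$, and $\sigma k$ for $\sigma$ followed by $k$. A *tree* is a set $R\subset\Sigma$ closed under initial segments. A *branch* of $R$ is an $f\in\mathbb N^{\mathbb N}$ with $f|j\in R$ for all $j$. The trees form a compact subspace $\mathrm{Tr}$ of $\{0,1\}^\Sigma$. We use the following facts from [11].

- **(D1)** Coanalytic sets are preserved by countable unions and intersections, continuous preimages, and universal quantification over a Polish space (Section 32.A). A set which is analytic and coanalytic is Borel (Theorem 14.11).
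- **(D2)** If $X,Y$ are Polish and $Z\subset X\times Y$ is Borel with $\sigma$-compact sections $Z_x$, then its projection on $X$ is Borel (Theorem 18.18).
- **(D3)** The trees having a branch form a complete analytic subset of $\mathrm{Tr}$ (Theorem 27.1).

## 3 Boxes, sufficient conditions and absolute stability

The *box* with center $\pi$, *tolerances* $\varepsilon\in(0,\infty)^T$ and cost tolerance $\delta>0$ is

$$B(\pi;\varepsilon,\delta):=\{\pi_1:\ \|c^1-c\|\le\delta,\ \|(a^1_t,b^1_t)-(a_t,b_t)\|\le\varepsilon_t\text{ for all }t\}.$$

**Lemma 3.1** *We have $\lambda\pi\in\operatorname{int}P$ if and only if $B(\pi;(\delta/\lambda_t)_{t\in T},\delta)\subset P$ for some $\delta>0$. Hence $\pi\in\mathcal S(P)$ if and only if $P$ contains a box centered at $\pi$. In that case $\mathcal S(P)$ contains such a box too.*

**Proof.** The scaling $\lambda$ preserves $P$ and maps the indicated box onto the closed ball with center $\lambda\pi$ and radius $\delta$. For the last statement, halve all the tolerances. $\square$

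For $\pi\in\Pi_{PLB}$, let $\pi^\nu$ be the scaling given by $\lambda_t=1/\|a_t\|$. The next result shows that, on $\Pi_{PLB}$, no sufficient condition depending only on $\pi^\nu$ improves [8, Corollary 5.6].

**Proposition 3.2** *Let $\pi\in\Pi_{PLB}$. All the scalings of $\pi$ lying in $\Pi_{PLB}$ belong to $\operatorname{int}P$ if and only if $\dim F=n$ and $\pi^\nu$ satisfies ENC.*

**Proof.** These scalings are the problems $\mu\pi^\nu$ with $\inf_t\mu_t>0$. By Lemma 3.1, they all belong to $\operatorname{int}P$ if and only if $\pi^\nu$ does. Since $\pi^\nu\in\Pi_{SS}$ exactly when $\dim F=n$, Theorem 2.1 applies. $\square$

Absolute stability was characterized in [8, Theorem 6.1] for bounded $F$. Up to scaling it has a simple description for any $F$, in contrast with what we shall find for uniqueness.

**Proposition 3.3** *A consistent problem has a scaling in $\Pi_{AS}$ if and only if $m_t:=\inf_{x\in F}s_t(x)/(1+\|x\|_1)>0$ for all $t\in T$.*

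**Proof.** The largest change in $s_t(x)$ caused by a perturbation of size $\varepsilon_t$, in either direction, is $\varepsilon_t(1+\|x\|_1)$. So, if the feasible set is constant on a box, then $m_t\ge\varepsilon_t$.

Conversely, take $\varepsilon_t=m_t$. Then $F\subset F_1$ for every $\pi_1$ in the box. Let $y\notin F$, let $z$ be a point of $F$ nearest to $y$, and let $0<\theta<1$. Some constraint $t$ fails at $z+\theta(y-z)$, so

$$s_t(y)<-\tfrac{1-\theta}{\theta}s_t(z)\le-\tfrac{1-\theta}{\theta}m_t.$$

Choosing $\theta$ with $(1-\theta)/\theta\ge1+\|y\|_1$ gives $y\notin F_1$. Thus $\lambda_t=1/m_t$ works. $\square$

## 4 A transfinite chain of necessary conditions

For a finite set $I\subset T$, let $L_I(\pi)$ be the finite dimensional affine space of the problems which differ from $\pi$ at most in the cost and in the constraints indexed by $I$. Define $P^0:=P$,

$$P^{\alpha+1}:=\{\pi:\ P^\alpha\text{ contains a neighborhood of }\pi\text{ in }L_I(\pi)\text{ for every finite }I\},$$

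and $P^\alpha:=\bigcap_{\beta<\alpha}P^\beta$ for limit ordinals $\alpha$. These sets decrease and are scaling-invariant. By Lemma 3.1 and induction, they all contain $\mathcal S(P)$.

**Lemma 4.1** *Every $\pi\in P^1$ has a Slater element, and hence a scaling in $\Pi_{SS}$.*

**Proof.** Each $b_t$ can be raised slightly without losing consistency. So $s_t$ is nonnegative and not identically zero on $F$, and is therefore positive on the relative interior of $F$. For $\hat x$ in this relative interior, take $\lambda_t=1/s_t(\hat x)$. $\square$

**Theorem 4.2** *If $T$ is countable, then $\mathcal S(P)=\bigcap_{\alpha<\omega_1}P^\alpha$.*

**Proof.** For finite $T$ we have $P^1=\operatorname{int}P$, so let $T=\mathbb N$. Denote the intersection by $O$ and take $\pi\in O$. We must find a box centered at $\pi$ and contained in $P$. By Lemma 4.1 we may assume that $\pi\in\Pi_{SS}$. Put $L_k:=L_{\{1,\dots,k\}}(\pi)$ for $k\ge0$.

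First, $O\cap L_k$ is open in $L_k$. Indeed, a convergent sequence in $L_k\setminus O$ lies outside $P^\alpha$ for a single countable $\alpha$, so its limit lies outside $P^{\alpha+1}$.

By compactness we can now choose $\delta,\varepsilon_1,\varepsilon_2,\dots$, one after another, so that $B:=B(\pi;\varepsilon,\delta)$ satisfies

$$B\cap L_k\subset O\subset P\quad\text{for all }k.\tag{2}$$

We also take $\varepsilon_t\le\delta/t$, with $\delta$ so small that Lemma 2.3(ii) applies on $B$. Then $B$ is compact.

For $\pi_1\in B$, put $G(\pi_1):=F_1^*$ if $P=\Pi_U$. If $P=\Pi_{SU}$, let $G(\pi_1)$ be the union of the optimal sets of the problems $(a^1,b^1,u)$ with $\|u-c\|\le\delta$. In both cases $G$ has nonempty values and compact graph. By (2), $G(\pi_1)$ is a singleton for $\pi_1\in B\cap L_k$. For $P=\Pi_{SU}$ this holds because a strongly unique solution is locally constant as a function of $u$, and $u$ ranges over a connected set.

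Thus the compact set $Z_k:=\{\pi_1\in B:\operatorname{diam}G(\pi_1)\ge1/k\}$ misses the closed set $L_k$. So there is $\rho_k>0$ such that

$$\sup_{t>k}\|(a^1_t,b^1_t)-(a_t,b_t)\|>\rho_k\quad\text{for all }\pi_1\in Z_k.$$

Put $\tilde\varepsilon_t:=\min\{\varepsilon_t,\rho_1,\dots,\rho_{t-1}\}$. The box $B(\pi;\tilde\varepsilon,\delta/2)$ misses every $Z_k$. Hence $G$ is single-valued on it, and it is contained in $P$. $\square$

**Remark 4.3** If $D$ is compact, as it is for continuous problems, scaling never helps: $\pi\in P^1$ already implies $\pi\in\operatorname{int}\Pi_{SU}$. Indeed, $\pi\in\Pi_{UB}\cap\Pi_{SS}$ by Lemma 4.1. If ENC failed, then by (1) and Carathéodory's theorem, $c$ would be a nonnegative combination of fewer than $n$ gradients active at the solution. Raising their RHS so that they become active at a nearby interior point of $F$ would produce an optimal segment.

For $T=\mathbb N$, the space $\Pi$ is Polish in the product topology, which is coarser than the uniform one.

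**Proposition 4.4** *Let $T=\mathbb N$. In the product topology, $P^\alpha$ is coanalytic for every $\alpha<\omega_1$, and $\mathcal S(P)$ is analytic.*

**Proof.** Let $Q_m:=\{x:\|x\|\le m\}$ and $M_m:=M_{Q_m}$, for $m\in\mathbb N$. The minimum $v_m(\pi)\le+\infty$ of $c'x$ on $F\cap Q_m$ is lower semicontinuous in $\pi$. So the relation $x\in M_m(\pi)$ is Borel. The same holds for $x\in F^*$, which means that $x\in F$ and $c'x\le v_m(\pi)$ for all $m$.

By (D2), the following properties are then Borel: having an optimal solution, having two distinct ones, and having a common optimal solution for the $2n$ costs $c\pm e_i/k$, for a given $k\in\mathbb N$. Hence $P$ is Borel, and the first assertion follows from (D1) by induction.

Let $K$ be the box centered at the null parameter with tolerances $1/t$ and cost tolerance 1. It is compact, and both topologies agree on it. Call $(\lambda,\hat x,m,\delta)$, with $\delta>0$, a *certificate* for $\pi$ if:

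(a) $\hat x\in Q_m$ and $\inf_t\lambda_ts_t(\hat x)>\delta(1+nm)$;

(b) there is no $(h_1,h_2,x,y)\in K^2\times Q_m^2$ with $x\in M_m(\lambda\pi+\delta h_1)$, $y\in M_m(\lambda\pi+\delta h_2)$, and either $x\ne y$ or $\|x\|=m$.

In (b) we require $h_1=h_2$ if $P=\Pi_U$, and we allow $h_1,h_2$ to differ only in their costs if $P=\Pi_{SU}$.

Under (a), the quadruples forbidden in (b) form a $\sigma$-compact set, by Lemma 2.3(i). So being a certificate is a Borel relation, by (D2). If $\pi$ has a certificate, Lemma 2.3(i) gives $\lambda\pi+\frac\delta2K\subset P$, whence $\pi\in\mathcal S(P)$. Conversely, if $\lambda\pi\in\operatorname{int}P$, then by Lemma 2.3(ii) a strong Slater element of $\lambda\pi$, a large $m$ and a small $\delta$ provide a certificate. Thus $\mathcal S(P)$ is a projection of a Borel set. $\square$

## 5 Problems with at most two variables

In this section $T$ is arbitrary. By Lemma 4.1, only problems in $\Pi_U$ with a Slater element need to be considered.

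**Proposition 5.1** *If $\pi\in\Pi_U$ has a Slater element and $\dim F\le1$, then $\pi\in\mathcal S(\Pi_{SU})$.*

**Proof.** After scaling, $\pi\in\Pi_{SS}$. By Theorem 2.2 and Lemma 2.3, nearby problems are solvable and have their feasible sets in $\operatorname{aff}F$. This set is a point or a line not orthogonal to $c$, so their solutions are strongly unique. $\square$

Now let $n=\dim F=2$, so that $c\ne0$. After scaling the constraints and the cost, we may assume that $\pi$ is *normalized*: $\|c\|=1$, and each constraint either has $\|a_t\|=1$ or reads $0'x\ge-1$. Then $\pi\in\Pi_{UB}\cap\Pi_{SS}$, and the implicit active constraints are unit vectors.

We call $u'x\ge\beta$ a *cluster constraint* if every neighborhood of $(u,\beta)$ contains $(a_t,b_t)$ for infinitely many $t$. Let $C\supset F$ be the solution set of the cluster constraints.

**Theorem 5.2** *Let $n=\dim F=2$, and let $\pi$ be normalized, with $F^*=\{\bar x\}$. The following statements are equivalent:*

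*(i) $\pi\in\mathcal S(P)$.*

*(ii) $\pi\in P^2$.*

*(iii) Either $c\notin A(\bar x)$, or there is $\gamma>0$ such that*

- *(a) for $\|u-c\|<\gamma$, the function $u'x$ has a unique minimizer on $C$, which is strongly unique if $P=\Pi_{SU}$, and*
- *(b) every constraint with $\|a_t-c\|<\gamma$ holds strictly on $C$.*

**Proof.** We already know that (i) implies (ii).

*(ii)$\Rightarrow$(iii).* Consider a problem in $P^1$ with two-dimensional feasible set. A constraint whose gradient equals the cost vector cannot be active at a feasible point, since raising its RHS slightly would create an optimal segment. Therefore (ii) has the following consequence.

$(*)$ For each finite $I\subset T$ there is $\rho\in(0,1)$ with this property. If $\pi_1$ arises from $\pi$ by lowering $b_t$ by $\rho$ for $t\in I$, then $(a,b^1,u)\in P$ for $\|u-c\|\le\rho$, and no constraint of $\pi_1$ with $\|a_t-c\|\le\rho$ is active at a point of $F_1$.

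Taking $I=\emptyset$, we see that the gradients active at $\bar x$ stay away from $c$. Assume that $c\in A(\bar x)$. Then $c'x\ge c'\bar x$ is a cluster constraint, so $c$ belongs to the pointed cone $N_C:=N(C;\bar x)$.

The line $\mathbb Rc$ bounds two open half-planes. Call such a half-plane *free* if it misses $N_C$. Let $I$ be the set of indices active at $\bar x$ whose gradients lie in a free half-plane. If $I$ were infinite, these gradients would have a cluster point in $N_C$ and in the closure of a free half-plane. This point would be $c$ or $-c$, and both are excluded. So $I$ is finite.

Take $\rho$ and $\pi_1$ from $(*)$ for this $I$. The cluster constraints have not changed, so $F\subset F_1\subset C$. For $\|u-c\|\le\rho$, let $x(u)$ be the minimizer of $u'x$ on $F_1$. Then $x(c)=\bar x$, and $x(\cdot)$ is continuous at $c$ by Lemma 2.3. We claim that

$$u\in N(C;x(u))\quad\text{for all }u\text{ near }c.\tag{3}$$

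Suppose first that $x(u)=\bar x$. By the choice of $I$, the set $A_1(\bar x)$ misses the free half-planes. By (1), so does $N(F_1;\bar x)$, which contains $u$. Since $N_C$ contains every vector near $c$ that lies outside the free half-planes, (3) holds.

Suppose now that $x(u)\ne\bar x$. Fix, independently of $u$, unit vectors $u_-,u_+$ such that $V:=\operatorname{cone}\{u_-,u_+\}$ has $c$ in its interior and all its unit vectors within $\rho$ of $c$. For $u$ near $c$, continuity shows that $x(u)$ differs from $x(u_-)$ and $x(u_+)$. So the pointed cone $N(F_1;x(u))$ contains $u\in V$ but neither $u_-$ nor $u_+$, and therefore lies in $V$. By $(*)$, no constraint of $\pi_1$ is active at $x(u)$. Hence all the elements of $A_1(x(u))$ come from cluster constraints, and (1) gives (3).

By (3), the concave functions $u\mapsto\inf_Cu'x$ and $u\mapsto\inf_{F_1}u'x$ agree near $c$. So do their superdifferentials, which are the sets of minimizers. This proves (a), because strong uniqueness means that the minimizer is locally constant in $u$. Finally, if $a_t$ is near $c$, then $t\notin I$, and $\min_Ca_t'x=a_t'x(a_t)>b_t$ by $(*)$. This proves (b).

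*(iii)$\Rightarrow$(i).* If $c\notin A(\bar x)$, then (1) shows that ENC holds, and Theorem 2.1 applies. So assume (a) and (b).

Let $Q:=\{x:\|x-\bar x\|\le1\}$ and $T_\gamma:=\{t:a_t=0\text{ or }\|a_t-c\|<\gamma\}$. Choose $0<\delta<\min\{1,\gamma/4\}$ so that the problems within $\delta$ of $\pi$ belong to $\Pi_{SS}$ and satisfy Lemma 2.3(ii). We impose two requirements on tolerances $\varepsilon_t\le\delta$.

First, for $t\in T_\gamma$, the perturbed constraint must hold on the compact set $C\cap Q$. This is possible by (b).

Second, if there are cluster constraints, let $(y_j)$ be a sequence listing each member of a countable dense set of their coefficient vectors infinitely often. Choose distinct $t_j$ with $\|(a_{t_j},b_{t_j})-y_j\|<1/j$, and require $\varepsilon_{t_j}\le1/j$. Every cluster constraint is then a limit of perturbed constraints. So $F_1\subset C$ for all $\pi_1\in B(\pi;\varepsilon,\delta)$.

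Let $\pi_1$ belong to this box, and let $x\in F_1^*\subset\operatorname{int}Q$. If $x$ is strongly unique, then $\pi_1\in P$. Otherwise $c^1$ spans an extreme ray of the pointed planar cone $N(F_1;x)$. By (1), $c^1$ is a positive multiple of some $u\in A_1(x)$, say $(u,u'x)=\lim_r(a^1_{i_r},b^1_{i_r})$.

If $i_r\notin T_\gamma$ infinitely often, then $u$ is within $\delta$ of a unit vector $v$ with $\|v-c\|\ge\gamma$. The vector $u/\|u\|=c^1/\|c^1\|$ is then within $2\delta$ of both $v$ and $c$, which is impossible. Hence $i_r\in T_\gamma$ eventually, and $u'y\ge u'x$ for all $y\in C\cap Q$. So $x$ minimizes $(c^1)'y$ on $C\supset F_1$, and (a) gives $\pi_1\in P$. $\square$

**Corollary 5.3** *If $n\le2$, then $\mathcal S(P)=P^2$. If moreover $T=\mathbb N$, this set is Borel in both the product and the uniform topology.*

**Proof.** The equality follows from Lemma 4.1, Proposition 5.1 and Theorem 5.2. Then use Proposition 4.4 and (D1). $\square$

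For instance, in [8, Example 3.4] the normalized problem has $c=(0,1)\in A(0)$ and $C=\{x:x_2\ge0\}$. Condition (a) fails, so no scaling of that problem is stably unique.

## 6 Lower bounds for three or more variables

Let $n\ge3$ and let $T$ be infinite. We use a nested family of chords of a parabola. Relaxing one chord uncovers almost all the chords of the next generation, which can be relaxed in turn. The tolerances decide which chains of chords can be uncovered, and a tree decides which of them lead to multiple solutions.

**The construction.** For $\sigma=(\sigma_1,\dots,\sigma_m)\in\Sigma$, put

$$w_\sigma:=4^{-(\sigma_1+\dots+\sigma_m)},\qquad l_\sigma:=\sum_{j=1}^mw_{\sigma|j},\qquad r_\sigma:=l_\sigma+w_\sigma.$$

Thus $[l_\emptyset,r_\emptyset]=[0,1]$. The intervals $[l_{\tau k},r_{\tau k}]$, $k\in\mathbb N$, are pairwise disjoint, lie in the left half of $[l_\tau,r_\tau]$, and converge to $l_\tau$. If $\sigma$ begins with $\tau k$, then

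$$4^{-k}w_\tau\le l_\sigma-l_\tau\le2\cdot4^{-k}w_\tau.\tag{4}$$

Moreover, $l_\tau<l_\sigma<r_\tau$ holds only if $\tau$ is a proper initial segment of $\sigma$.

Define the affine functions

$$q_\sigma(x):=(1-l_\sigma-r_\sigma)x_1+x_2+l_\sigma r_\sigma,\qquad p_\sigma(x):=(1-2l_\sigma)x_1+x_2+l_\sigma^2.$$

Note that $q_\emptyset(x)=x_2$ and that $q_{\tau k}\to p_\tau$ as $k\to\infty$. On the parabola $z(\xi):=(\xi,\xi^2-\xi,0,\dots,0)$ we have

$$q_\sigma(z(\xi))=(\xi-l_\sigma)(\xi-r_\sigma),\qquad p_\sigma(z(\xi))=(\xi-l_\sigma)^2.\tag{5}$$

If $\tau$ is a proper initial segment of $\sigma$, comparing coefficients gives

$$p_\sigma=(1-\theta)p_\tau+\theta q_\tau+h^2,\quad\text{where }h:=l_\sigma-l_\tau,\ \ \theta:=2h/w_\tau.\tag{6}$$

Here $0<\theta\le1$ by (4).

A tree $R$ *covers* $\sigma$ if it contains a sequence $\tau$ of the same length with $\tau_j\le\sigma_j$ for all $j$. Put $\eta_\sigma:=w_\sigma$ if $R$ covers $\sigma$, and $\eta_\sigma:=0$ otherwise. Consider

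$$\begin{array}{lll}
\pi_R:\ \text{Inf} & 2x_1+x_2+\dots+x_n &\\
\qquad\ \text{s.t.} & x_i\ge0, & i\ne2,\\
& x_3\ge-1/k, & k\in\mathbb N,\\
& q_\sigma(x)\ge0, & \sigma\in\Sigma\quad(\textit{chord constraints}),\\
& p_\sigma(x)+x_3\ge-\eta_\sigma, & \sigma\in\Sigma\setminus\{\emptyset\}\quad(\textit{test constraints}).
\end{array}$$

We index these constraints by a fixed countable subset of $T$, and assign $x_1\ge-1$ to any remaining index.

All the gradients are nonnegative and have norm 1. Apart from $x_1\ge0,\dots,x_n\ge0$, every constraint has negative RHS. Hence $F=\mathbb R^n_+$, the other constraints hold strictly on $F$, the origin is strongly unique, and $(1,\dots,1)$ is a strong Slater element. For every $R$,

$$A(0)=\{e_1,\dots,e_n,\ e_1+e_2,\ e_1+e_2+e_3\},$$

and the last vector comes only from the test constraints.

**Lemma 6.1** *If $R$ has a branch, then $\pi_R\in\mathcal S(\Pi_{SU})$.*

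**Proof.** Let $\pi^\circ$ be $\pi_R$ without its test constraints. Its implicit active constraints at the origin are $e_1,\dots,e_n,e_1+e_2$. A subset of them whose cone contains $c$ must include $e_1,e_3,\dots,e_n$ and one of $e_2$, $e_1+e_2$. Either choice gives a basis in which $c$ has positive coordinates, so ENC holds. By Theorem 2.1 and Lemma 2.3, there is $\delta>0$ such that every problem within $\delta$ of $\pi^\circ$ has a strongly unique solution of norm less than 1.

Let $f$ be a branch of $R$. Choose all the tolerances, including that of the cost, at most $\delta$. Take them also so small that, on the unit ball, the slack changes by at most

- $1/k$ for the constraint $x_3\ge-1/k$;
- $\frac14w_\tau^24^{-f_{j+1}}$ for the chord constraint $\tau$, where $j$ is the length of $\tau$;
- $\frac12w_\sigma^2$ for the test constraint $\sigma$.

Let $\pi_1$ belong to the resulting box, and let $x$ be the strongly unique solution of $\pi_1$ without its test constraints. It suffices to show that $x$ satisfies these too.

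We have $x_3\ge-2/k$ for all $k$, so $x_3\ge0$. For $\tau$ of length $j$,

$$q_\tau(x)\ge-\tfrac14w_\tau^24^{-f_{j+1}}.\tag{7}$$

Applying (7) to $\tau k$ and letting $k\to\infty$ gives $p_\tau(x)\ge0$ for every $\tau$. So, if $R$ covers $\sigma$, the unperturbed test constraint $\sigma$ has slack at least $w_\sigma$ at $x$.

If $R$ does not cover $\sigma$, then $\sigma_{j+1}<f_{j+1}$ for some $j$. Put $\tau:=\sigma|j$ and $h:=l_\sigma-l_\tau\ge w_\sigma$. By (4), $h\ge4^{-f_{j+1}}w_\tau$, so (7) gives $q_\tau(x)\ge-hw_\tau/4$. By (6),

$$p_\sigma(x)\ge h^2-\frac{2h}{w_\tau}\cdot\frac{hw_\tau}4=\frac{h^2}2\ge\frac{w_\sigma^2}2.$$

In both cases the unperturbed slack is at least $w_\sigma^2/2$, so $x$ satisfies the perturbed test constraint. Thus $\pi_1\in\Pi_{SU}$, and Lemma 3.1 applies. $\square$

**Lemma 6.2** *Let $\varepsilon\in(0,\infty)^T$ be such that $\pi_R$ stays in $\Pi_U$ whenever finitely many $b_t$ are changed, each by at most $\varepsilon_t$. Denote by $\varepsilon_*$ the tolerance of $x_1\ge0$, and by $\varepsilon_\tau$ that of the chord constraint $\tau$. If $g\in\mathbb N^{\mathbb N}$ satisfies*

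$$2\cdot4^{-g_{j+1}}\le\min\{\varepsilon_*,\varepsilon_{g|j}\}\quad\text{for all }j\ge0,\tag{8}$$

*then $R$ has a branch $f$ with $f_j\le g_j$ for all $j$.*

**Proof.** Suppose that $R$ does not cover $\sigma:=g|m$ for some $m\ge1$, so that $\eta_\sigma=0$. By (5), the point $z:=z(l_\sigma)$ satisfies all the constraints of $\pi_R$ except the chord constraints $\tau=g|j$ with $j<m$. For these, (4), (5) and (8) give

$$q_\tau(z)\ge-(l_\sigma-l_\tau)\ge-\varepsilon_\tau.$$

Likewise, $l_\sigma\le\varepsilon_*$. Let $\kappa>0$ be the tolerance of the test constraint $\sigma$. Change $m+2$ right-hand sides, within their tolerances, to obtain

$$q_{g|j}(x)\ge-\varepsilon_{g|j}\ \ (j<m),\qquad x_1\ge l_\sigma,\qquad p_\sigma(x)+x_3\ge\kappa.$$

Since all the gradients are nonnegative, the points $z+\xi e_2+(\kappa-\xi)e_3$, $0\le\xi\le\kappa$, are feasible for the new problem. The last two displayed constraints are active at all these points, and so are $x_i\ge0$ for $i\ge4$. Moreover,

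$$c=(1+2l_\sigma)e_1+\big[(1-2l_\sigma)e_1+e_2+e_3\big]+\sum_{i\ge4}e_i.$$

So all these points are optimal, which is a contradiction.

Hence $R$ covers every $g|m$. The elements of $R$ bounded coordinatewise by $g$ thus form an infinite, finitely branching tree, and König's lemma provides the branch. $\square$

**Theorem 6.3** *Let $n\ge3$ and let $T$ be infinite. The mapping $R\mapsto\pi_R$ is continuous from $\mathrm{Tr}$ into $\Pi_{UB}\cap\Pi_{PLB}\cap\Pi_{SS}\cap\Pi_{SU}$, and the following statements are equivalent:*

*(i) $R$ has a branch.*

*(ii) $\pi_R\in\mathcal S(\Pi_{SU})$.*

*(iii) $\pi_R\in\mathcal S(\Pi_U)$.*

*(iv) Some scaling of $\pi_R$ stays in $\Pi_U$ under all sufficiently small RHS perturbations.*

*Consequently, neither $\mathcal S(\Pi_{SU})$ nor $\mathcal S(\Pi_U)$ is a Borel subset of $\Pi$. For $T=\mathbb N$, both sets are complete analytic in the product topology.*

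**Proof.** Only the numbers $\eta_\sigma\in\{0,w_\sigma\}$ depend on $R$, and each of them depends on finitely many coordinates of $R$. Since only finitely many $w_\sigma$ exceed a given positive number, the mapping is continuous for the distance $d$.

Lemma 6.1 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) is clear. If (iv) holds for $\lambda$, the hypothesis of Lemma 6.2 holds with $\varepsilon_t=\delta/\lambda_t$ for some $\delta>0$. A sequence $g$ satisfying (8) can be chosen term by term, so (i) follows.

The remaining assertions follow from (D3) and Proposition 4.4. $\square$

By Corollary 5.3, the assumption $n\ge3$ cannot be dropped. The next result shows that no Borel scaling-invariant necessary condition is optimal, and that the chain in Theorem 4.2 cannot be shortened.

**Corollary 6.4** *Let $n\ge3$.*

*(i) If $T$ is infinite, every scaling-invariant Borel set containing $\operatorname{int}\Pi_{SU}$ also contains a problem $\pi_R$ with no scaling in $\operatorname{int}\Pi_U$.*

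*(ii) If $T=\mathbb N$, then $P^{\alpha+1}\ne P^\alpha$ for every $\alpha<\omega_1$.*

**Proof.** (i) Such a set contains $\mathcal S(\Pi_{SU})$. Its preimage in $\mathrm{Tr}$ is Borel and contains all the trees with a branch. By (D3), it also contains a tree without one.

(ii) Otherwise the chain would be constant from $\alpha$ on, and $\mathcal S(P)=P^\alpha$ by Theorem 4.2. By Proposition 4.4 and (D1), this set would be Borel. $\square$

Our last result bounds from below the size of the gradients needed for stability. Recall that the hyperarithmetical functions include the computable ones, as well as every function arithmetically definable from a hyperarithmetical one. By a theorem of Kleene, some computable tree has a branch but no hyperarithmetical branch (see [13, Chapter 16]).

**Theorem 6.5** *Let $n=3$ and $T=\mathbb N$. There is a problem $\pi\in\mathcal S(\Pi_{SU})$ whose coefficients form a computable sequence of rational numbers, with $\|a_t\|=1$ and $|b_t|\le1$, such that $\lambda\pi\in\operatorname{int}\Pi_U$ implies*

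$$\limsup_{t\to\infty}\frac{\lambda_t}{\varphi(t)}=+\infty$$

*for every computable, and even every hyperarithmetical, function $\varphi:\mathbb N\to\mathbb N$.*

**Proof.** Let $R$ be Kleene's tree and $\pi:=\pi_R$, with the constraints enumerated computably. Whether $R$ covers $\sigma$ is decidable, so the coefficients are computable. By Lemma 6.1, $\pi\in\mathcal S(\Pi_{SU})$.

Suppose that $\lambda\pi\in\operatorname{int}\Pi_U$ and that $\lambda_t/\varphi(t)$ is bounded for some hyperarithmetical $\varphi$. By Lemma 3.1, the hypothesis of Lemma 6.2 holds with $\varepsilon_t=1/(m\varphi(t))$ for some $m\in\mathbb N$. Taking each $g_{j+1}$ to be the least positive integer satisfying (8), we obtain a sequence $g$ computable from $\varphi$.

By Lemma 6.2, the finitely branching tree of the elements of $R$ bounded by $g$ has a branch. Its leftmost branch is found by repeatedly choosing the least successor that has extensions of every greater length. This branch is arithmetically definable from $g$, hence hyperarithmetical, contrary to the choice of $R$. $\square$

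For uncountable $T$ and $n\ge3$, the conditions $\pi\in P^\alpha$ remain necessary for $\pi\in\mathcal S(P)$. We leave open whether they are jointly sufficient in that case.
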